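# How Often Must a Learner Consult Its History? Alternation Depth and Incremental Learning from Demonstration

Claude

*Autonomous unpublished manuscript*

**Abstract**: Incremental learning from demonstration (LfD) has been analyzed with earlier demonstrations either fully available or entirely lost. We analyze the range between these extremes, in which the learner and an archive of its history exchange $r$ messages, and we do so for every class of policies. One combinatorial parameter of the class, its *alternation depth*, governs the answer. If $r$ exceeds the depth, a constant number of examples and bits yields a consistent policy, however long the demonstrations are. Otherwise, for classes of finite VC dimension and inputs of size $m$, the optimal cost is $m^{1/\lceil r/2\rceil}$ up to logarithmic factors, even with randomization. This determines the trade-off between rounds and communication in two-party realizable learning for every concept class, and it characterizes the classes learnable with constant communication. A second depth parameter gives the exact threshold for constant cost when the learner must return a policy from the class or report that none exists. We also determine how many repetitions of the demonstrations a learner with constant memory needs.

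## 1 Introduction

A learner that receives a new demonstration must accommodate it without contradicting the old ones. Wareham [16] formalized this task in two versions, one with access to all earlier demonstrations and one with access only to the current policy, and proved both intractable for simple rule-based policies. His motivation for the second version was that many applications have little memory. Running-time results do not address the question behind this motivation: how much access to its history does a learner need?

A natural setting for this question is the two-party model of Kane, Livni, Moran and Yehudayoff [9], in which examples and bits are sent at unit cost. Boosting learns every class of finite VC dimension with $O(\log m)$ communication, and with polynomial communication in a fixed number of rounds [3, 7]. Kane et al. showed that half-planes require nearly this much, whereas thresholds need only constant communication. They also characterized the classes for which consistency can be decided with polylogarithmic communication. For continual learning, Chen, Papadimitriou and Peng [5] constructed classes that need linear memory in one pass, and showed that logarithmically many passes allow small memory for every VC class. These results give the worst case over classes. They do not say what a given class costs with a given number of rounds, or which classes have constant cost.

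In this paper we answer both questions. We show that one family of configurations, *alternating trees*, is the only obstruction. If a class contains arbitrarily wide trees of height $r$, then with $r$ messages it is as hard as any VC class, up to logarithmic factors. If it does not, the cost is constant.

Trees of height one are essentially the stars of Hanneke and Yang [8], whose relevance to memory is studied in [6]. A tree of height two is the basic hard class of [5]. Our lower bounds use standard pointer-chasing arguments. The main contribution is the converse, which turns the absence of trees into a protocol (Results C and D).

Section 2 describes the model and tools. Section 3 formalizes our problems (3.1), proves lower bounds (3.2) and upper bounds (3.3), and applies them to repeated demonstrations (3.4). The central proofs are in the main text and the rest are in an appendix. Section 4 discusses concrete classes, and Section 5 concludes.

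## 2 Communication Complexity Analysis

Let $X$ be a non-empty set of *points*. An *example* is a pair $z=(x,y)\in X\times\{0,1\}$, and its *negation* is $\bar z=(x,1-y)$. We identify a function $c:X\to\{0,1\}$ with the set of examples $(x,c(x))$. Thus $c$ is consistent with a set $S$ of examples exactly when $S\subseteq c$.

A *class* $\mathcal C$ is a non-empty set of such functions. For $V\subseteq\mathcal C$, let $V[S]=\{c\in V:S\subseteq c\}$. The set $S$ is *realizable* if $\mathcal C[S]\neq\emptyset$. The *Helly number* of $\mathcal C$ is the supremum of the sizes of its minimal unrealizable finite sets.

We assume that $\mathcal C$ is closed in the compact space $\{0,1\}^X$, which is automatic for finite $X$. Taking the closure does not change which finite sets are realizable, so the assumption matters only when the output must belong to $\mathcal C$.

In an *$r$-message protocol*, two parties each hold a set of at most $m$ examples and speak alternately, party 1 first. A message is a string of bits and examples, with each example taken from the sender's input or an earlier message. The *cost* is the worst-case total number of examples, bits and messages. The output must be a function of the transcript. Computation is unrestricted.

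A randomized protocol may also use free public coins, and must be correct with probability at least $2/3$ on each legal input. By truncation, we may assume that the cost bound holds on illegal inputs too. All our lower bounds hold for randomized protocols, and all our protocols are deterministic. Implied constants may depend on $\mathcal C$, and on $r$ when $r$ is fixed.

We use three standard facts about a set family $\mathcal F$ of VC dimension at most $d$, where $d\ge1$ [11, Chapter 10; 15].

- **(F1)** The dual family has VC dimension less than $2^{d+1}$. The Boolean combinations of at most $b$ members of $\mathcal F$ form a family whose VC dimension is bounded in terms of $b$ and $d$.
- **(F2)** Every finitely supported distribution has an *$\varepsilon$-net* of size $O(d\varepsilon^{-1}\log(2/\varepsilon))$. This is a subset of the support meeting every member of $\mathcal F$ of measure at least $\varepsilon$.
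- **(F3)** Every such distribution has an *$\varepsilon$-approximation* whose size is bounded in terms of $d$ and $\varepsilon$. This is a multiset from the support in which the frequency of each member of $\mathcal F$ is within $\varepsilon$ of its measure.

Viewed as a family of sets of examples, $\mathcal C$ has its usual VC dimension.

## 3 Case Study: Incremental LfD with Limited Access to History

### 3.1 Formalizing Access to History

In LfD, a point is a pair $(s,a)$ of an environment-state and an action. A *policy* is a function on points, with value 1 meaning that $a$ is produced in state $s$. A pair $(s,a)$ in a negative demonstration gives the example $((s,a),0)$. In a positive demonstration it gives $((s,a),1)$, together with $((s,a'),0)$ for the other actions $a'$. Our proofs do not use this structure, so they apply to all binary concept classes.

Party 1 is an *archive* holding the history $D_1$. Party 2 is a *learner* holding the new demonstration $D_2$.

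**Consistent Incremental LfD** (LfDCons)
*Input*: Sets $D_1$ and $D_2$ whose union is realizable.
*Output*: A policy, not necessarily in $\mathcal C$, that is consistent with $D_1\cup D_2$.

**Exact Incremental LfD** (LfDExact)
*Input*: Sets $D_1$ and $D_2$.
*Output*: A policy in $\mathcal C$ consistent with $D_1\cup D_2$, or $\bot$ if there is none.

We consider these problems with $r\ge2$ messages. When $r=2$, the first message is whatever was retained from the history, and the second describes the revised policy. This is learning without history. Larger $r$ allows the learner to return to the archive. LfDExact has the output format of the problems in [16], although we do not limit the number of changes to a policy.

A *conflict* is a pair $(P,Q)$ of finite sets of examples whose union is unrealizable. It is *direct* if $P=\{z\}$ and $Q=\{\bar z\}$ for some $z$. For $u,v\in[k]^r$, let $\lambda(u,v)$ be the first position at which $u$ and $v$ differ, with $\lambda(u,u)=r+1$.

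An **alternating tree** of height $r\geq 0$ and width $k$ assigns a policy $c_u\in\mathcal C$ and a conflict $(P_u,Q_u)$ to each *leaf* $u\in[k]^r$, so that for all leaves $u,v$,
$$P_v\subseteq c_u\ \text{ if }\lambda(u,v)\text{ is odd},\qquad Q_v\subseteq c_u\ \text{ if }\lambda(u,v)\text{ is even}.$$
In particular, a tree of height 0 is a policy $c$ and a conflict $(P,Q)$ with $P\subseteq c$. A tree is *direct* if all its conflicts are direct.

The **alternation depth** $\mathrm{alt}(\mathcal C)$ is the supremum of the heights at which $\mathcal C$ has direct trees of every width. The parameter $\mathrm{alt}^*(\mathcal C)\ge\mathrm{alt}(\mathcal C)$ is defined in the same way with arbitrary conflicts. Fixing the first coordinate and exchanging the sides of every conflict lowers the height of a tree by one. Hence every height up to the supremum occurs at every width.

**Lemma 1.**

a) If $\mathcal C$ shatters $k^r$ points, it has a direct tree of height $r$ and width $k$.

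b) If $S$ is a minimal unrealizable set with $|S|\ge k^r$, there is a tree of height $r$ and width $k$ using only examples of $S$.

c) If the leaves of a tree of width $bk$ are coloured with $b$ colours, some colour class contains a tree of the same height and width $k$.

**Proof:** For (a), give each leaf $v$ its own point $x_v$, let $P_v=\{(x_v,1)\}$, and choose the policies by shattering.

For (b), give each leaf $u$ its own example $z_u\in S$ and a policy $c_u\supseteq S\setminus\{z_u\}$. Put $Q_v=\{z_u:\lambda(u,v)\text{ is odd}\}$ and $P_v=S\setminus Q_v$.

For (c), work upward from the leaves, giving each node a colour shared by at least $k$ of its children. Then descend from the root, keeping $k$ children of the root's colour at each node. ∎

Thus finite $\mathrm{alt}$ implies finite VC dimension, and finite $\mathrm{alt}^*$ also implies finite Helly number.

### 3.2 Alternating Trees Force Communication

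The following lemma adapts the pointer-chasing method of [13, 17].

**Lemma 2.** Suppose a tree of height $r\ge1$ and width $k$ uses at most $e$ distinct examples. There are random inputs $D_1,D_2$ and a random bit $\beta$ with the following properties.

a) Each input is a union of at most $k^{\lceil r/2\rceil}$ sides of the tree's conflicts.

b) If $\beta=0$, then $D_1\cup D_2$ is realizable. If $\beta=1$, then $P_u\subseteq D_1$ and $Q_u\subseteq D_2$ for some leaf $u$.

c) If the receiver of the last message of an $r$-message protocol of cost $M$ can guess $\beta$ with probability at least $2/3$, then
$$M\log_2(e+3)\ge \frac{k}{36r^2}.$$

**Proof:** For $1\le\ell\le r$, give each node in $[k]^{\ell-1}$ a uniform pointer in $[k]$, and call these the values of *level* $\ell$. Give each leaf a uniform bit, and call these the values of level $r+1$. All values are independent. The archive owns the even levels and the learner owns the odd levels, so the sender of message $\ell$ owns level $\ell+1$.

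Following the pointers from the root leads to a leaf $u=(u_1,\dots,u_r)$. Let $\beta=u_{r+1}$ be its bit. A party *keeps* a leaf $v$ if the path to $v$ obeys all of that party's pointers and, should the party own the bits, the bit of $v$ is 1. Let $D_1$ be the union of $P_v$ over the archive's kept leaves, and $D_2$ the union of $Q_v$ over the learner's. This gives (a).

A leaf $v\ne u$ kept by a party first differs from $u$ at a level owned by the other party. So its contribution lies in $c_u$. The party that does not own the bits keeps $u$, and this contribution also lies in $c_u$, because $\lambda(u,u)=r+1$. The owner of the bits keeps $u$ exactly when $\beta=1$. This gives (b).

For (c), fix the coins by averaging. There are at most $2^L$ transcripts, where $L=M\log_2(e+3)$. Let $\Pi_\ell$ denote the first $\ell$ messages. Fixing a prefix of the transcript and a prefix of $u$ imposes separate conditions on the two parties' values, so these remain independent under such conditioning.

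Let $\delta_\ell$ be the expected total variation distance from uniform of $u_{\ell+1}$ given $(\Pi_\ell,u_1,\dots,u_\ell)$. Then $\delta_0=0$. For $1\le\ell\le r$, put $R=(\Pi_\ell,u_1,\dots,u_{\ell-1})$. Let $W_j$ be the value at the node $(u_1,\dots,u_{\ell-1},j)$, and let $\Delta_j\in[0,1]$ be the distance from uniform of $W_j$ given $R$.

The sender of message $\ell$ owns $W=(W_1,\dots,W_k)$, and the other party owns $u_\ell$. Thus $W$ and $u_\ell$ are independent given $R$, and message $\ell$ does not change the conditional law of $u_\ell$. As $u_{\ell+1}=W_{u_\ell}$,
$$\delta_\ell=\mathbb E\sum_j\Pr[u_\ell=j\mid R]\,\Delta_j\le\delta_{\ell-1}+\frac1k\sum_j\mathbb E\Delta_j .$$
The $W_j$ are uniform, and independent of each other and of $u_1,\dots,u_{\ell-1}$. Therefore
$$\sum_jI(W_j;R)\le I(W;R)\le H(\Pi_\ell)\le L.$$
The inequalities of Pinsker and Jensen give $\frac1k\sum_j\mathbb E\Delta_j\le\sqrt{L/k}$, so $\delta_r\le r\sqrt{L/k}$.

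Given $(\Pi_r,u)$, the receiver's values are independent of $\beta$. Its guess is therefore correct with probability at most $1/2+\delta_r$. Hence $r\sqrt{L/k}\ge1/6$. ∎

**Result A**: LfDCons has the following lower bounds on its cost.

a) $\Omega(m^{1/\lceil r/2\rceil}/\log m)$ with $r$ messages, if $\mathrm{alt}(\mathcal C)\ge r$.

b) $\Omega(\log m/\log\log m)$ with any number of messages, if $\mathrm{alt}(\mathcal C)=\infty$.

c) $\Omega(m/\log m)$ with any number of messages, if the VC dimension is infinite.

**Proof:** As in [9], we turn a protocol of cost $M$ into a test. Run it on the inputs of Lemma 2 for a direct tree of height $r$. The last sender appends a bit saying whether the output is consistent with its input. The receiver guesses $\beta=0$ exactly when the output is consistent with both inputs. If $\beta=0$, this guess is correct with probability at least $2/3$. If $\beta=1$, it is always correct. So whenever $k^{\lceil r/2\rceil}\le m$,
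$$(M+1)\log_2(2k^r+3)\ge k/(36r^2).$$

For (a), take $k=\lfloor m^{1/\lceil r/2\rceil}\rfloor$. For (b), note that $r\le M$ and take $k=\lfloor m^{1/M}\rfloor$. This gives $m^{1/M}=O(M^3\log m)$, which implies the bound.

For (c), give the archive a uniformly random labelling of $m$ shattered points. For fixed coins there are at most $(2m+3)^M$ outputs, each consistent with only one of the $2^m$ labellings. ∎

The proof of the corresponding result for LfDExact is in the appendix.

**Result B**: LfDExact has the following lower bounds on its cost, for infinitely many $m$.

a) $\Omega(m^{1/(r-1)}/\log m)$ with $r$ messages, if $\mathrm{alt}^*(\mathcal C)\ge r-1$.

b) $\Omega(\log m/\log\log m)$ with any number of messages, if $\mathrm{alt}^*(\mathcal C)=\infty$.

### 3.3 What Makes Constant Cost Possible?

We now show that there is no other obstruction. The parties will maintain a public set of conflicts that their inputs might contain. Each message has constant length and lowers by one the height of the wide trees that can be built from these conflicts.

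Let $V\subseteq\mathcal C$, and let $\mathcal K$ be a set of conflicts. We call $(V,\mathcal K)$ *$(\ell,k)$-free* if no tree of height $\ell$ and width $k$ has all its policies in $V$ and all its conflicts in $\mathcal K$. This property survives shrinking $V$ or $\mathcal K$ and increasing $k$. We call $\mathcal K$ *$h$-bounded* if every side of every conflict in it has at most $h$ examples. For a set $G$ of examples, put
$$\mathcal K/G=\{(Q,P):(P,Q)\in\mathcal K,\ P\subseteq G\}.$$
These are the conflicts still possible once the speaker's input is known to lie in $G$, written from the next speaker's side.

The following lemma is the central step.

**Lemma 3.** Let $\mathcal C$ have finite VC dimension $d$, and let $h,\ell\ge1$ and $k\ge2$. There is a number $N=N(d,h,\ell,k)$ with the following property. Suppose $V\subseteq\mathcal C$ is closed and non-empty, $\mathcal K$ is $h$-bounded, and $(V,\mathcal K)$ is $(\ell,k)$-free. Then there are $c_1,\dots,c_N\in V$ such that, for $G=c_1\cap\dots\cap c_N$, the pair $(V,\mathcal K/G)$ is $(\ell-1,k)$-free.

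**Proof:** Let $\Sigma$ be the set of trees of height $\ell-1$ and width $k$ whose policies lie in $V$ and whose conflicts have the form $(Q,P)$ with $(P,Q)\in\mathcal K$. For $\sigma\in\Sigma$, let $E(\sigma)$ be the union of the sides $P$ of these conflicts. Then $|E(\sigma)|\le hk^{\ell-1}$. Say that a policy $c$ *hits* $\sigma$ if $E(\sigma)\not\subseteq c$.

It suffices to find $N$ policies in $V$ that together hit every member of $\Sigma$. Indeed, a tree $\sigma$ of height $\ell-1$ and width $k$ in $(V,\mathcal K/G)$ would belong to $\Sigma$ and satisfy $E(\sigma)\subseteq G$, so no $c_i$ would hit it.

*Step 1: for any $\sigma_1,\dots,\sigma_k\in\Sigma$, there are $i\ne j$ such that a policy of $\sigma_i$ hits $\sigma_j$.* Suppose not. Attach the $k$ trees to a new root, and reverse each conflict $(Q,P)$ to $(P,Q)$. Leaves in different subtrees have $\lambda=1$, and the required inclusion holds because there are no hits. Within a subtree, $\lambda$ has increased by one and the sides have been exchanged, so the required inclusions still hold. We have built a tree of height $\ell$ and width $k$ in $(V,\mathcal K)$, a contradiction.

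*Step 2: a fractional hitting set.* Let $\Sigma_0\subseteq\Sigma$ be finite and non-empty, and let $\nu$ be any distribution on it. Apply Step 1 to $k$ independent draws. By the union bound, for independent $\sigma,\sigma'\sim\nu$, some policy of $\sigma$ hits $\sigma'$ with probability at least $k^{-2}$. Each tree has at most $k^{\ell-1}$ policies, so a single policy in $V$ hits $\nu$-measure at least $\varepsilon=k^{-\ell-1}$.

Policies have finitely many hitting patterns on $\Sigma_0$. The minimax theorem therefore gives a finitely supported distribution $\mu$ on $V$ under which each $\sigma\in\Sigma_0$ is hit with probability at least $\varepsilon$.

*Step 3: rounding.* The set of policies hitting $\sigma$ is a union of at most $hk^{\ell-1}$ sets of the form $\{c:z\notin c\}$. By (F1), these sets form a family whose VC dimension is bounded in terms of $d,h,\ell,k$. An $\varepsilon$-net for $\mu$ gives $N(d,h,\ell,k)$ policies, repetitions allowed, that hit all of $\Sigma_0$.

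*Step 4: compactness.* For each $\sigma\in\Sigma$, the tuples in $V^N$ with an entry hitting $\sigma$ form a closed set. By Step 3, every finite collection of these sets has a common point. Since $V^N$ is compact and non-empty, they all do. ∎

The speaker cannot choose the policies that Lemma 3 produces, and they may disagree with much of its input. The sample compression argument of Moran and Yehudayoff [12] overcomes this. We need it in the following form.

**Lemma 4.** For all $d$ and $h\ge1$ there is a number $s$ with the following property. Let $S$ be finite, and let $\mathcal F$ have VC dimension at most $d$. Suppose each $T\subseteq S$ is assigned a set $\Phi(T)\in\mathcal F$ containing $T$. Then there are $T_1,\dots,T_b\subseteq S$, with $1\le b\le s$ and $|T_j|\le s$, such that each element of $S$ lies outside $\Phi(T_j)$ for fewer than $b/h$ indices $j$.

**Proof:** Assume $S\neq\emptyset$ and put $\varepsilon=1/(3h)$. Given a distribution on $S$, let $T$ be an $\varepsilon$-net of bounded size for the complements of members of $\mathcal F$. Since $T\subseteq\Phi(T)$, the set $S\setminus\Phi(T)$ has measure less than $\varepsilon$.

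By the minimax theorem, some distribution on subsets $T$ of this bounded size satisfies $\Pr[z\notin\Phi(T)]\le\varepsilon$ for all $z\in S$. The events $\{T:z\notin\Phi(T)\}$ form a family of bounded VC dimension by (F1). In an $\varepsilon$-approximation $T_1,\dots,T_b$, each event has frequency at most $2\varepsilon<1/h$. ∎

For example, let $S$ be realizable, let $h=2$, and let $\Phi(T)$ be a member of $\mathcal C[T]$ fixed in advance. The majority vote of the $\Phi(T_j)$ is consistent with $S$ and is specified by $O(1)$ examples and bits. We call it a *short policy* for $S$. By (F1), all short policies belong to one class of finite VC dimension.

**Lemma 5.** Let $\mathcal C$ have finite VC dimension, let $\mathcal K$ be $h$-bounded, and let $(\mathcal C,\mathcal K)$ be $(r,k)$-free, with $r\ge1$ and $k\ge2$. There is an $r$-message protocol whose cost does not depend on $m$ and which either correctly announces that $D_1\cup D_2$ is unrealizable, or determines sets
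$$U_1\supseteq D_1,\qquad U_2\supseteq D_2,\qquad T\subseteq D_1\cup D_2$$
with the following property:

> (∗) If $(P_1,P_2)\in\mathcal K$, $P_1\subseteq U_1$ and $P_2\subseteq U_2$, then $T\cup P_a$ is unrealizable, where party $a$ is the receiver of message $r$.

**Proof:** Put $V_0=\mathcal C$, $\mathcal K_0=\mathcal K$ and $k_0=k$. After message $i$, the transcript will determine an $(r-i,k_i)$-free pair $(V_i,\mathcal K_i)$. Here $k_i$ is a constant, $\mathcal K_i$ is $h$-bounded, and $V_i$ is the closed set of policies in $\mathcal C$ consistent with all examples sent so far.

Let $S$ be the input of the sender of message $i$. If $V_{i-1}[S]=\emptyset$, the sender announces unrealizability. Otherwise, for each $T'\subseteq S$, let $\Phi(T')$ be the set $G$ that Lemma 3 gives for $(V_{i-1}[T'],\mathcal K_{i-1})$. All such choices are fixed in advance, so $\Phi(T')$ is determined by $T'$ and the transcript.

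Each $\Phi(T')$ contains $T'$ and is an intersection of boundedly many members of $\mathcal C$. By (F1), Lemma 4 applies with some constant $s_i$. The sender transmits the resulting sets $T_1,\dots,T_b$.

Let $G_i$ be the set of all examples that lie outside $\Phi(T_j)$ for fewer than $b/h$ indices $j$. Then $S\subseteq G_i$. Moreover, any set of at most $h$ examples of $G_i$ lies in a single $\Phi(T_j)$. Putting $\mathcal K_i=\mathcal K_{i-1}/G_i$, we obtain
$$\mathcal K_i\subseteq\bigcup_{j=1}^b\mathcal K_{i-1}/\Phi(T_j).$$
Since $V_i\subseteq V_{i-1}[T_j]$, each pair $(V_i,\mathcal K_{i-1}/\Phi(T_j))$ is $(r-i,k_{i-1})$-free. By Lemma 1(c), the pair $(V_i,\mathcal K_i)$ is $(r-i,k_i)$-free for $k_i=s_ik_{i-1}$. No constant in this induction depends on $m$ or on the inputs.

Finally, let $T$ be the set of all examples sent, and put
$$U_1=\bigcap_{i\text{ odd}}G_i,\qquad U_2=\bigcap_{i\text{ even}}G_i,$$
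where an empty intersection is the set of all examples. A conflict as in (∗) survives every step, being reversed each time. It therefore appears in $\mathcal K_r$ with first side $P_a$. As $(V_r,\mathcal K_r)$ has no tree of height 0, no member of $V_r=\mathcal C[T]$ contains $P_a$. ∎

**Result C**: If $r\ge2$ and $\mathrm{alt}(\mathcal C)<r$, then LfDCons has an $r$-message protocol of cost $O(1)$.

**Proof:** The VC dimension is finite by Lemma 1(a). Apply Lemma 5 with $h=1$ to the set of all direct conflicts. In its first message, each party $i$ also sends a short policy $g_i$ for $D_i$. The transcript then determines the set
$$U=(U_1\cap g_1)\cup(U_2\cap g_2)\supseteq D_1\cup D_2.$$

Consider a point $x$. If all members of $\mathcal C[T]$ agree at $x$, output their common label. This agrees with any input example at $x$, because some member of $\mathcal C[T]$ contains $D_1\cup D_2$.

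Otherwise, $U$ contains at most one example at $x$. To see this, suppose it contains both. Each $g_i$ contains only one of them, so we can name them $z\in U_1$ and $\bar z\in U_2$. By (∗), either $T\cup\{z\}$ or $T\cup\{\bar z\}$ is unrealizable, contrary to the disagreement at $x$. Output the label of the example of $U$ at $x$ if there is one, and 0 if not. ∎

**Result D**: If $\mathrm{alt}^*(\mathcal C)<r-1$, then LfDExact has an $r$-message protocol of cost $O(1)$.

**Proof:** By Lemma 1, the VC dimension and the Helly number $h$ are finite. Apply Lemma 5 with $r-1$ messages to all conflicts whose sides have size at most $h$. Output $\bot$ if unrealizability is announced. Suppose that party 2 receives message $r-1$; the other case is symmetric.

If $T\cup D_2$ is unrealizable, party 2 announces $\bot$. Otherwise it applies Lemma 4 to $D_2$, with $\Phi(T')$ a fixed member of $\mathcal C[T\cup T']$, and sends the resulting sets. As in Lemma 5, these determine a set $G\supseteq D_2$ such that $T\cup Q$ is realizable for every $Q\subseteq G$ with $|Q|\le h$.

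We finish with a Helly argument, as in [9]. Put $U=U_1\cup(U_2\cap G)$, which contains $D_1\cup D_2$. Suppose $W\subseteq U$ is unrealizable and $|W|\le h$. Applying (∗) to the conflict $(W\cap U_1,W\setminus U_1)$ shows that $T\cup(W\setminus U_1)$ is unrealizable. This is impossible, since $W\setminus U_1\subseteq G$.

Hence every finite subset of $U$ is realizable. By compactness some member of $\mathcal C$ contains $U$. The transcript determines $U$, so the protocol can output a fixed such member. ∎

To complete the picture, we need the boosting-type trade-off of [3] with an exact count of messages. The appendix gives a proof.

**Result E**: If $\mathcal C$ has finite VC dimension, then LfDCons has cost $O(m^{1/\lceil r/2\rceil}\log m)$ with $r\ge2$ messages, and $O(\log m)$ with unrestricted messages.

Results A, C and E fill every cell of the following map.

| Class | Fixed number $r\ge2$ of messages | Unrestricted messages |
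|---|---|---|
| $\mathrm{alt}<r$ | $\Theta(1)$ | $\Theta(1)$ |
| $r\le\mathrm{alt}<\infty$ | $\tilde\Theta(m^{1/\lceil r/2\rceil})$ | $\Theta(1)$ |
| $\mathrm{alt}=\infty$, finite VC dimension | $\tilde\Theta(m^{1/\lceil r/2\rceil})$ | $\tilde\Theta(\log m)$ |
| Infinite VC dimension | $\tilde\Theta(m)$ | $\tilde\Theta(m)$ |

*Table 1: The deterministic and randomized cost of LfDCons for every class. The notation $\tilde\Theta(f)$ hides factors polylogarithmic in $f$.*

### 3.4 How Many Repetitions Replace a History?

Suppose that there is no archive, but the teacher is willing to repeat. There are $q$ jointly realizable demonstrations of at most $m$ examples each, shown in the same order in each of $p$ *passes*. The learner may inspect the current demonstration freely. Its *memory* is the number of examples and bits it carries from one showing to the next. Its final memory must determine a policy consistent with all the demonstrations.

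**Result F**: Let $\mathcal C$ have finite VC dimension, and fix $p\ge1$.

a) For fixed $q\ge2$, the optimal memory is $O(1)$ if $\mathrm{alt}(\mathcal C)<2p$, and $\tilde\Theta(m^{1/p})$ otherwise.

b) If $\mathrm{alt}(\mathcal C)<2p$ and $\mathcal C$ has finite Littlestone dimension, then memory independent of both $q$ and $m$ suffices. This holds even when examples arrive one at a time, in the same order in every pass, and memory is counted throughout.

In both settings, constant memory requires exactly $\lfloor\mathrm{alt}(\mathcal C)/2\rfloor+1$ passes. The proof is in the appendix.

## 4 Discussion

What do these results say about particular policies? The depth is often easy to compute, and Lemma 2 also gives quantitative bounds for finite classes. The following examples are proved in the appendix.

**Result G**:

a) Policies that act when one real-valued sensor lies in a union of at most $t$ intervals have alternation depth exactly $t$.

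b) The two-rule policies "act if $\xi>a$ and $\eta<b$, or if $\xi<a$ and $\eta>b$" on two real-valued sensors have infinite alternation depth.

c) Consider Wareham's single-action policies on $n$ features, with at most $t$ transitions, each triggered by the presence of a set of at most $f_t$ features. For fixed $a\ge1$ and $r\ge2$, and $t=f_t=a\lceil r/2\rceil+1$, LfDCons with $r$ messages and unrestricted input size costs $\Omega(n^a/\log n)$. For all $t,f_t\geq 1$, it can be solved with $O(tf_t)$ messages at cost $O(tf_tn)$.

By (a), every positive depth occurs, and unions of $t$ intervals need exactly $t+1$ messages for constant cost. By (b), two rules on two sensors are already as hard as any VC class, up to the factors hidden in Table 1. Half-planes are in the same row of the table, since finite depth would contradict the lower bound of [9].

Part (c) is an unconditional counterpart to the parameterized results of [16]. No fixed number of consultations gives cost $g(t,f_t)\,n^{O(1)}$ for any function $g$. A number of consultations depending only on $t$ and $f_t$ does.

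Our results have three limitations. First, they concern information, so they do not evade the hardness results of [16], and the constants in Lemma 5 grow rapidly with $r$. Second, for LfDExact we locate the threshold between constant and polynomial cost at $\mathrm{alt}^*(\mathcal C)+2$ messages, but we do not determine the exponent below it. Third, we do not determine how memory depends on $q$ for classes of infinite Littlestone dimension.

## 5 Conclusions

For every policy class and every fixed number of messages, we have determined up to logarithmic factors how much a learner must communicate with its history to remain consistent. Each VC class follows the worst-case trade-off until the number of messages exceeds its alternation depth, at which point the cost becomes constant. Natural next steps are to find the exponents for LfDExact, to treat unboundedly many demonstrations for all classes, and to identify the classes for which Lemma 3 can be made computationally efficient.

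## Appendix A: Proofs of Results

This appendix proves Results B, E, F and G. We first record two further debts in Section 3.3. The combination of minimax and $\varepsilon$-nets in Lemma 3 follows the method of [1, 2]. Publishing a briefly described superset of one's input is the idea behind the halfspace containers of [4].

**Proof of Result B:** We claim that there are a constant $h$ and infinitely many $m$ with the following property. Whenever $\ell\le\mathrm{alt}^*(\mathcal C)$ and $hk^\ell\le m$, some tree of height $\ell$ and width $k$ uses at most $m$ examples.

If the Helly number is finite, call it $h$ and shrink each conflict of a tree to at most $h$ examples. If it is infinite, take $h=1$, let $m$ range over the sizes of minimal unrealizable sets, and use Lemma 1(b).

Now run an $r$-message protocol of cost $M$ on the inputs of Lemma 2 for such a tree of height $r-1$. The receiver of message $r-1$ can compute the last message, and hence the output. The correct output is $\bot$ exactly when $\beta=1$. Therefore $M\log_2(m+3)\ge k/(36r^2)$.

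For (a), take $k=\lfloor(m/h)^{1/(r-1)}\rfloor$. For (b), use $r\le M$ and take $k=\lfloor(m/h)^{1/M}\rfloor$. ∎

**Proof of Result E:** For $r=2$, the parties send their inputs. For $r\ge3$, put $j=\lceil r/2\rceil$, $\varepsilon=m^{-1/j}$ and $S_0=D_1$. The archive includes a short policy $g$ for $D_1$ in its first message. For $i=1,\dots,j-1$:

1. The archive sends an $\varepsilon$-net $T_i$ for the uniform distribution on $S_{i-1}$, relative to the complements of short policies. If $S_{i-1}$ is empty, so is $T_i$.
2. The learner replies with a short policy $g_i$ for $D_2\cup T_i$.
3. The archive sets $S_i=S_{i-1}\setminus g_i$, so that $|S_i|\le\varepsilon|S_{i-1}|$.

In message $2j-1\le r$, the archive sends $S_{j-1}$, which has at most $m^{1/j}$ examples.

The output follows $S_{j-1}$ on its points. Elsewhere it uses the common value of $g_1,\dots,g_{j-1}$ if they agree, and the value of $g$ if they do not. On an example of $D_2$, every $g_i$ is correct. On an example of $D_1\setminus S_{j-1}$, both $g$ and some $g_i$ are correct. So the output is consistent, and (F2) bounds the cost.

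With unrestricted messages, take $\varepsilon=1/2$ and $j=\lceil\log_2m\rceil+2$. Then $S_{j-1}$ is empty and each message has constant length. ∎

**Proof of Result F:**

*Proof of part (a):* A $p$-pass learner gives a $2p$-message protocol. The first demonstration is $D_1$, the others are copies of $D_2$, and the parties send each other the learner's memory. Result A(a) now gives the lower bound.

For the upper bounds, the learner runs the protocol of Result C or E for every pair of demonstrations and stores all $\binom q2$ transcripts. The two members of each pair are shown alternately, $2p$ times in all. This yields policies $g_{ab}=g_{ba}$ consistent with demonstrations $a$ and $b$.

At a point $x$, call an index $a$ *unanimous* if $g_{ab}(x)$ has the same value for all $b\ne a$. Any two unanimous indices $a,a'$ have the same value, namely $g_{aa'}(x)$. Output this value, or 0 if no index is unanimous. If demonstration $a$ contains $(x,y)$, then $a$ is unanimous with value $y$.

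*Proof of part (b):* Let $L$ be the Littlestone dimension. The standard optimal algorithm [10] associates a function $g_T\supseteq T$ with each finite realizable set $T$, with the following guarantee. If we start from $T=\emptyset$, scan a realizable sequence, and add an example to $T$ whenever it is not in $g_T$, then at most $L$ examples are added.

Run this procedure afresh in each pass, and begin a new *segment* at each added example. Every pass is divided into the same $L+1$ segments, some possibly empty. Each segment is consistent with the function $g_T$ in force during it. Treat the segments as the demonstrations in part (a), and use these functions in place of the short policies in Result C.

It remains to compute each message of Lemma 5, with $h=1$, in one scan of a segment with constant memory. For $h=1$, the sets $\Phi(T_j)$ need only cover the segment. Maintain a list $z_1,\dots,z_b$, and put $T_j=\{z_1,\dots,z_j\}$ for $0\le j\le b$. Append an arriving example if it lies in none of the current sets $\Phi(T_j)$. The final sets cover the segment, and for $1\le i,j\le b$,
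$$z_i\in\Phi(T_j)\iff i\le j.$$

Write $\Phi(T_j)=c_{j,1}\cap\dots\cap c_{j,N}$. Colour each pair $j<i$ by an index $\iota$ with $z_i\notin c_{j,\iota}$. On a monochromatic set $J$ of colour $\iota$, we have $z_i\in c_{j,\iota}$ exactly when $i\le j$. Binary search on $J$ gives $L\ge\lfloor\log_2|J|\rfloor$. By Ramsey's theorem [14], $b$ is therefore bounded in terms of $L$ and $N$. This bound takes the place of Lemma 4 in the proof of Lemma 5. ∎

**Proof of Result G:**

*Proof of part (a):* Place points $x_v$, for $v\in[k]^t$, on the line in lexicographic order. Let $P_v=\{(x_v,0)\}$, and let $c_u(x_v)=1$ exactly when the common prefix of $u$ and $v$ has odd length. Along the line, this length rises to $t$ and then falls. It is therefore odd on at most $t$ runs, so $c_u$ can be taken to be a union of at most $t$ intervals. Thus the depth is at least $t$.

For the converse, Lemma 1(c) lets us restrict attention to direct trees of width 3 whose first sides all have the same label $y$. We claim that in such a tree of height $\ell$, some policy takes the alternating values $y,1-y,\dots,y$ on an increasing sequence of $2\ell+1$ of the tree's points. This is clear for $\ell=0$.

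For $\ell\ge1$, induction gives each of the three subtrees a policy and an alternating sequence of $2\ell-1$ points with end values $1-y$. That policy has value $y$ on all points of the other two subtrees. Choose a sequence that has neither the leftmost start nor the rightmost end, and extend it by one point on each side. This proves the claim. A union of $t$ intervals cannot alternate on $2t+3$ points, so the depth is at most $t$.

*Proof of part (b):* Let $r$ be odd. Let $\xi_v$ be the lexicographic rank of $v\in[k]^r$, and let $\eta_v$ be its rank when comparisons at odd positions are reversed. Then $(\xi_v-\xi_u)(\eta_v-\eta_u)<0$ exactly when $\lambda(u,v)$ is odd. Label the point $(\xi_v,\eta_v)$ by 1 in $P_v$, and let $c_u$ have $(a,b)=(\xi_u,\eta_u)$. This gives direct trees of every odd height and every width.

*Proof of part (c):* Let $w=\lfloor n/(ra)\rfloor$ and $k=w^a$, and identify $[k]$ with $[w]^a$. Use features $(\ell,i,j)\in[r]\times[a]\times[w]$. The state $x_v$ contains $(\ell,i,j)$ when $\ell$ is odd and $v_{\ell,i}\ne j$, or when $\ell$ is even and $v_{\ell,i}=j$.

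For each odd $\ell\le r$ and each $i\in[a]$, the policy $c_u$ has a transition triggered by
$$\{(\ell,i,u_{\ell,i})\}\cup\{(\ell',i',u_{\ell',i'}):\ell'<\ell,\ \ell'\text{ even},\ i'\in[a]\}.$$
If $r$ is even, it has one more transition, triggered by all features $(\ell',i',u_{\ell',i'})$ with $\ell'$ even. These policies meet the size bounds, and $c_u$ acts in state $x_v$ exactly when $\lambda(u,v)$ is odd. The displayed inequality in the proof of Result A gives the lower bound.

For the upper bound, assume $n\ge4$ and proceed in exchanges of two messages. Suppose $K$ policies are consistent with the examples sent before an exchange. Each party in turn keeps sending examples that eliminate at least $K/n$ surviving policies, for as long as it has one. At most $n$ examples are sent.

Afterwards, every input example is contradicted by fewer than $K/n$ survivors. If at least $2K/n$ policies survive, their majority vote is consistent with both inputs. Otherwise the number of survivors has fallen by a factor of more than $n/2$. There are $n^{O(tf_t)}$ policies and one always survives, so $O(tf_t)$ exchanges suffice. ∎
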